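# The Limits of Ought-implies-Can in Deontic STIT Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Berkel and Lyon formalized ten readings of Ought-implies-Can (OiC) in deontic STIT logic, gave labelled calculi accommodating them, and ordered them by strength. We determine how far this programme extends when 'can' is any non-deontic STIT formula whose only atom is the obligatory proposition. With at most two agents, the logic of every set of such principles is determined by a first-order frame condition, and so has a cut-free labelled calculus with auxiliary relational atoms. With three or more agents this fails: we give a principle, lying between two of the original ten, whose logic over the minimal base is determined by no first-order theory. The taxonomy, by contrast, can be completed for each fixed number of agents. Entailment between principles is decidable in polynomial time for at most two agents, and is $\Pi^p_2$-complete for three or more when formulae may share subformulae.

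*Keywords:* Deontic STIT logic, Ought implies can, Labelled calculi, Compactness, Well-quasi-orders

## 1 Introduction

Philosophers who agree that ought implies can often disagree about 'can'. The logic of 'Seeing To It That' (STIT) [2] is well suited to this dispute, since it separates what is possible from what an agent is able to guarantee. Traditional deontic STIT [10] builds in one reading of Ought-implies-Can (henceforth, OiC). Van Berkel and Lyon [4] weakened that framework in order to compare ten readings. They translated first-order frame conditions into rules of labelled sequent calculi, and ordered the calculi to find out which readings commit one to which others.

The ten readings are revisited in [3], and terminating proof-search for the traditional logic is given in [11]. These works concern fixed lists of principles. We ask what happens when *every* reading of 'can' is admitted, meaning every non-deontic STIT formula whose only atom is the obligatory proposition. Does each principle have a calculus proving its consequences and nothing more? Can all principles be classified? To our knowledge, neither question has been addressed.

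This paper makes three contributions. First, we locate the limit of the proof-theoretic method (Sect. 4). For at most two agents, every set of principles has a calculus built from first-order frame conditions. For three or more agents, one principle of modal depth three already has none over the minimal base logic, even if infinitely many rules and auxiliary relation symbols are allowed.

Second, we complete the taxonomy for each fixed number of agents (Sect. 5.1). Principles correspond to the upward closed sets of a well-quasi-order of finite *violation patterns*. Hence, every set of principles is equivalent to a single one.

Last, we bound the cost of using this taxonomy (Sect. 5.2). Entailment is in P for at most two agents. From three agents on it is $\Pi^p_2$-complete, for formulae with shared subformulae, and the number of inequivalent principles is doubly exponential in the modal depth.

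Some of our tools have precedents. The ranks of Sect. 3 adapt the repeated removal of isolated and universal vertices, familiar from threshold graphs and used for two-variable logic on graphs in [5]. Well-quasi-orders are used in [6] to finitely axiomatize the extensions of $\mathsf{S5}\times\mathsf{S5}$, which is two-agent STIT without obligations. Our counterexample is a failure of compactness, a phenomenon known from the McKinsey axiom [17].

## 2 Arbitrary Ought-implies-Can Principles

We use the language of [4] with agents $1,\dots,n$. The formulae $\Box\phi$, $[i]\phi$ and $\otimes_i\phi$ say that $\phi$ is settled, that $i$ sees to it that $\phi$, and that $\phi$ ought to hold for $i$. Their duals are $\Diamond$, $\langle i\rangle$ and $\ominus_i$. Agent 1 bears the obligation throughout.

**Definition 2.1 (Readings and Principles).** A *reading* is a formula $\chi$ built from the single atom $p$ by Boolean connectives, $\Box$, and $[1],\dots,[n]$. An *OiC principle* is a formula $\otimes_1p\to\chi$, where $\chi$ is a reading. Its *depth* is the modal depth of $\chi$.

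Non-deontic conjuncts of the antecedent can be moved into $\chi$. The definition therefore covers seven of the ten principles of [4], including the following.

- *Actual Possibility* ($\mathsf{OiAP}$): $\otimes_1p\to\Diamond p$.
- *Control* ($\mathsf{OiCtrl}^*$), equivalently written: $(\otimes_1p\land\Diamond[1]\neg p)\to\Diamond[1]p$.
- *Ability* ($\mathsf{OiA}$): $\otimes_1p\to\Diamond[1]p$.

The three principles not covered have a deontic operator in the consequent. Our counterexample is the following new principle.

- *Ability under Delegation* ($\mathsf{OiDel}$):
$$\big(\otimes_1p\land\Diamond[1](\neg p\lor[2]p\lor[3]p)\big)\to\Diamond[1]p .$$

It says that an agent who can ensure that her duty is fulfilled only where someone else sees to it must also be able to see to it herself. Clearly, $\mathsf{OiA}$ implies $\mathsf{OiDel}$, which implies $\mathsf{OiCtrl}^*$.

## 3 Deontic STIT Logic and Violation Patterns

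### 3.1 Frames and Logics

**Definition 3.1 (Frames [4]).** A $\mathsf{DS}_n$-*frame* is a Kripke frame with relations $R_\Box$, $R_{[i]}$, $R_{\otimes_i}$ such that:

- **C1** $R_\Box$ is an equivalence relation. Its classes are *moments*.
- **C2** $R_{[i]}\subseteq R_\Box$ is an equivalence relation. Its classes are *$i$-choices*.
- **C3** Any choices at a moment, one for each agent, have a common world.
- **D1** The set $R_{\otimes_i}(w)$ of *ideal* worlds depends only on the moment of $w$.

There are four optional conditions, each imposed for all $i$ and $w$. The set $R_{\otimes_i}(w)$ is non-empty (**D2**), lies within the moment of $w$ (**D3**), is a union of $i$-choices (**D4**), or includes an $i$-choice (**D5**). For a set $\mathsf X$ of these conditions, $\mathsf{DS}_n\mathsf X$ is the logic of the frames satisfying $\mathsf X$.

We write $L+\Gamma$ for the least normal modal logic containing $L\cup\Gamma$. In particular, it is closed under substitution. We say that $\Gamma$ *entails* $\beta$ if $\beta\in\mathsf{DS}_n+\Gamma$.

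All the above conditions are defined by Sahlqvist formulae. For instance, **C3** corresponds to $\bigwedge_i\Diamond[i]p_i\to\Diamond\bigwedge_ip_i$, and **D5** to $\otimes_ip\to\ominus_i[i]p$. Hence, the canonical frame of a consistent normal extension of $\mathsf{DS}_n\mathsf X$ satisfies **C1**–**C3**, **D1** and $\mathsf X$ [7].

### 3.2 Violation Patterns

A *situation* $S=(W,Q)$ is a single moment $W$, with its choices, together with a set $Q\subseteq W$ of *violations*. We evaluate readings in $S$ by making $p$ false exactly on $Q$. Truth sets of readings are called *definable*. We say that $S$, or $Q$, *breaks* $\otimes_1p\to\chi$ if $\chi$ is false somewhere in $S$. Thus, a frame refutes a principle iff, at some moment, a subset of the set $N$ of worlds that are not ideal for agent 1 breaks it.

For $U\subseteq W$, let $\langle i\rangle U$ be the union of the $i$-choices meeting $U$, and put $\mathrm{hull}(U)=\bigcap_i\langle i\rangle U$. This is a closure operator, and a choice meets $\mathrm{hull}(U)$ iff it meets $U$. A set $B=\mathrm{hull}(B)$ is a *block*. A set $U\subseteq B$ is *mixed in* $B$ if $\mathrm{hull}(U)=\mathrm{hull}(B\setminus U)=B$.

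**Definition 3.2 (Ranks).** Let $Q_k=Q$ for even $k$ and $Q_k=W\setminus Q$ for odd $k$. Define a decreasing sequence of blocks by
$$W_0=W,\qquad W_{k+1}=\mathrm{hull}(W_k\cap Q_k).$$
The *rank* of a choice $x$ is $\sup\{k: x\cap W_k\ne\emptyset\}\in\mathbb N\cup\{\infty\}$. The rank of a world is the least rank of its $n$ choices. Its *type* records these $n$ ranks and whether it lies in $Q$. The *signature* of $S$ lists the ranks that occur for each agent. Replacing each rank $r$ by $\min(r,t)$ gives *$t$-types* and the *$t$-signature*.

The block $W_k$ consists of the worlds of rank at least $k$. It is defined by the reading $\kappa_k$, where $\kappa_0=\top$ and $\kappa_{k+1}=\bigwedge_i\langle i\rangle(\kappa_k\land q_k)$, with $q_k=\neg p$ for even $k$ and $q_k=p$ for odd $k$. We regard $\infty$ as neither odd nor even, and use a second order on ranks:
$$0\sqsubset2\sqsubset4\sqsubset\cdots\sqsubset\infty\sqsubset\cdots\sqsubset5\sqsubset3\sqsubset1 .$$

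**Lemma 3.3.**

- **R1** A world of finite rank lies in $Q$ iff its rank is odd.
- **R2** $W_k\cap Q_k\subseteq W_{k+1}$, and a choice meets $W_k\cap Q_k$ iff its rank exceeds $k$.
- **R3** If an agent has a choice of finite rank $k+1\ge2$, then another agent has one of rank $k$.
- **R4** If a vector of ranks has an odd minimum, then so does every vector coordinatewise $\sqsupseteq$ it.

*Proof.* **R2** is immediate. It gives **R1**, since a world of rank $k$ lies outside $Q_k$.

For **R3**, the choice contains some $w\in W_{k-1}\cap Q_{k-1}\subseteq W_k$. As $Q_{k-1}=Q_{k+1}$, having $w\in W_{k+1}$ would give $w\in W_{k+2}$, which is impossible. So $w$ has rank $k$.

For **R4**, let the minimum be $k$. A coordinate attaining it stays odd and at most $k$. A coordinate that is even afterwards was even before and has not decreased, so it exceeds $k$. ∎

**Lemma 3.4.** (i) Let $t\ge1$, and let $S,S'$ have the same $(t+1)$-signature. Let $x,x'$ be $i$-choices of $S,S'$ whose ranks agree when truncated at $t+1$. Then every $t$-type occurring in $x$ occurs in $x'$.

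(ii) Situations with the same $(d+2)$-signature break the same principles of depth at most $d$.

*Proof.* (i) Let $v\in x$. If $v$ has rank below $t$, then **C3** gives $v'\in x'$ with the same truncated ranks, and **R1** applies. Otherwise, $v\in W_t$. If $v\in Q_t$, then $x$, and hence $x'$, has rank above $t$, so $x'$ meets $W'_t\cap Q'_t$. If $v\in Q_{t-1}$, then $x'$ has rank at least $t$, so it meets $W'_{t-1}\cap Q'_{t-1}\subseteq W'_t$.

(ii) By (i), the same $t$-types occur in both situations for $1\le t\le d+1$. By induction on $e\le d$, worlds with the same $(e+1)$-type agree on readings of depth at most $e$. The step for $[i]$ uses (i), and the step for $\Box$ uses the first sentence. Now take $e=d$. ∎

Call $S$ *bounded* if only finitely many ranks occur. Its *height* is then its largest finite rank, or $0$ if there is none.

**Definition 3.5 (Patterns).** The *pattern* of a bounded situation is obtained by identifying worlds of equal type and $i$-choices of equal rank. For patterns $\sigma$ and $\tau=(W_\tau,Q_\tau)$, we write $\sigma\preceq\tau$ if $(W_\tau,Q')$ has pattern $\sigma$ for some $Q'\subseteq Q_\tau$.

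By Lem. 3.4(i), with $S'=S$ and $t$ above the height, the quotient map is a surjective bounded morphism. It therefore preserves readings and ranks. A pattern is determined by its signature. It has one world for each vector of ranks, except that the all-$\infty$ vector, if present, has two. These two worlds form the *core*, and exactly one of them is a violation.

A *$\sigma$-labelling* of a moment maps, for each $i$, its $i$-choices onto the ranks that $i$ has in $\sigma$. A world is *odd* if the minimum of its labels is odd. The *core block* consists of the worlds all of whose labels are $\infty$.

**Lemma 3.6.** (i) $(W,Q)$ has pattern $\sigma$ iff, for some $\sigma$-labelling, $Q$ is the union of the odd worlds and a set mixed in the core block.

(ii) If $(W,Q)$ has pattern $\tau$ and $\sigma\preceq\tau$, then some definable subset of $Q$ has pattern $\sigma$. In particular, $\preceq$ is transitive.

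*Proof.* (i) From left to right, label choices by their ranks and use **R1** and **R2**. Conversely, send each world to its labels and its membership in $Q$. By **C3** and mixedness, this is a bounded morphism onto $\sigma$, so the labels are the ranks.

(ii) Pull the subset of $Q_\tau$ back along the quotient map. The result is a union of types, each of which is definable from $p$ and the $\kappa_k$. ∎

The next lemma makes an arbitrary situation bounded. It does so by *removing* violations only, which matters because weakening an obligatory proposition keeps it obligatory.

**Lemma 3.7 (Shortening).** For every situation $(W,Q)$ and every $d$, there is a definable $Q'\subseteq Q$ such that $(W,Q')$ has the same $(d+2)$-signature and is bounded with height at most $d+4$.

*Proof.* Let $k\in\{d+2,d+3\}$ be odd. If no choice has a finite rank above $k+1$, take $Q'=Q$. Otherwise, $W_{k+2}\neq\emptyset$, and by **R3** two different agents have choices of ranks $k+1$ and $k$, respectively.

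Let $V$ be the definable set of worlds having exactly one choice of rank $k$ and all other choices of rank at least $k+2$. Put $Q'=Q\setminus V$. We check that every choice $x$ of rank at least $k$ meets both $W_k\cap Q'$ and $W_k\setminus Q'$.

- If $x$ has rank $k$, it meets $V$ by **C3**. Some other agent has a choice $y$ of rank $k$ or $k+1$. Any world of $x\cap y\cap W_k$ lies in $Q$ by **R1**, and not in $V$.
- If $x$ has rank $k+1$, it misses $V$. By **R2**, it meets $W_k\setminus Q$ and $W_{k-1}\cap Q\subseteq W_k$.
- If $x$ has a larger rank, it meets $W_k\setminus Q$ and $W_{k+1}\cap Q$. The latter set misses $V$.

So $W_k\cap Q'$ is mixed in $W_k$. For $t<k$, the sets $W_t\cap Q_t$ and $W_t\cap Q'_t$ meet the same choices, since choices of rank below $k$ miss $V$ and all others meet both sets. By induction, $W'_t=W_t$ for $t\le k$, and by mixedness $W'_t=W_k$ for $t\geq k$. Hence, ranks below $k$ are unchanged and all others become $\infty$. ∎

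When $n=2$, we call 1-choices *rows*, 2-choices *columns*, and their intersections *cells*.

**Lemma 3.8 (Mixing).** Let $n=2$ and $\mathrm{hull}(U)=B$. Let $X$ be a union of some but not all rows of $B$, and $Y$ a union of some but not all columns of $B$. Then $U$ has a subset that is mixed in $B$ and is built from $U,X,Y$ by Boolean operations, $\langle1\rangle$ and $\langle2\rangle$.

*Proof.* Work inside $B$, and call a row or column *filled* if it lies in $U$. If $U=B$, take the worlds lying in both or neither of $X,Y$. If nothing is filled, take $U$.

Otherwise, by symmetry, the union $F$ of the filled rows satisfies $\emptyset\neq F\ne B$. The set $E=\langle2\rangle(U\setminus F)$ is non-empty and includes all filled columns. If $E\neq B$, put $Y'=E$. If $E=B$, let $Y'$ be the union of the filled columns, or $Y$ if there are none. In each case $\emptyset\ne Y'\neq B$, $Y'\subseteq E$, and $Y'$ includes all filled columns. Therefore, $U\setminus(F\cap Y')$ meets every row and column and fills none. ∎

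## 4 Calculi for Ought-implies-Can: Two Agents versus Three

Call a logic *first-order determined* if it consists of the formulae valid on the frames underlying the models of some first-order theory. The theory may be infinite, and may use equality and auxiliary relation symbols.

By a *structural calculus* we mean the labelled calculus for basic multimodal logic, extended with the rules, or systems of rules, that encode a set of geometric or generalized geometric axioms. This is the method underlying [4]. We rely on two known facts:

- A structural calculus derives, without cut, exactly the formulae valid on the frames underlying the models of its axioms [12,13,14].
- The models of any first-order sentence are the reducts of the models of a finite geometric theory with auxiliary relation symbols [8].

**Theorem 4.1.**

(i) Let $n\le2$, let $\mathsf X\subseteq\{\mathbf{D2},\dots,\mathbf{D5}\}$, and let $\Gamma$ be any set of OiC principles. Then $\mathsf{DS}_n\mathsf X+\Gamma$ is the logic of the frames satisfying a single first-order sentence. Hence, it has a sound and complete structural calculus with finitely many rules, allowing equality and auxiliary relational atoms.

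(ii) Let $n\ge3$ and $\mathsf X\subseteq\{\mathbf{D2},\mathbf{D3}\}$. Then $\mathsf{DS}_n\mathsf X+\mathsf{OiDel}$ is not first-order determined. Hence, it has no sound and complete structural calculus.

*Proof.* Part (i) is proved in Appendix A. For (ii), we first observe that a frame refutes $\mathsf{OiDel}$ iff some moment satisfies the following condition.

> $(*)$ There are a 1-choice $x$, a union $Y$ of 2-choices and a union $Z$ of 3-choices such that $x\cap Y\cap Z\subseteq N$, and every 1-choice meets $N\cap Y\cap Z$.

Indeed, $Q$ breaks $\mathsf{OiDel}$ iff it meets every 1-choice and $x\cap\langle2\rangle Q\cap\langle3\rangle Q\subseteq Q$ for some 1-choice $x$. Given such a $Q\subseteq N$, take $Y=\langle2\rangle Q$ and $Z=\langle3\rangle Q$. Given $(*)$, take $Q=N\cap Y\cap Z$.

*(1) Finite frames for the logic.* For $m\ge1$, let $F_m$ have the single moment
$$\{\star,0,\dots,m\}\times\{\star,0,\dots,m-1\}\times\{\star,0,\dots,m-1\}.$$
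Agents 1, 2 and 3 choose the respective coordinates, and any further agents have one choice. The worlds that are not ideal for agent 1 are:

- all triples beginning with $\star$, except the triples $(\star,k,k)$ for $0\le k<m$;
- the triples $(k,k,\star)$ and $(k+1,\star,k)$ for $0\le k<m$.

For the other agents, all worlds are ideal. Thus, **D2** and **D3** hold.

Suppose that $(*)$ holds, and view $Y,Z$ as sets of coordinates. The 1-choices $0$ and $m$ each contain just one non-ideal world, so $0,\star\in Y$ and $\star,m-1\in Z$. Then $x$ contains at least four non-ideal worlds, whence $x=\star$. Consequently, no number lies in both $Y$ and $Z$. If $k\in Y$ and $k<m-1$, then $k\notin Z$, and the 1-choice $k+1$ forces $k+1\in Y$. So $m-1$ lies in both $Y$ and $Z$, a contradiction. Therefore, $F_m$ validates $\mathsf{OiDel}$.

*(2) A finitely satisfiable set.* Take atoms $q,a,b,c,b_k,c_k$, and abbreviate $B=[2]b$, $B_k=[2]b_k$, $C=[3]c$ and $C_k=[3]c_k$. Let $\Delta$ consist of the following formulae, for all $k\in\mathbb N$:

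- (a) $\otimes_1\neg q\land\Diamond[1]a$;
- (b) $\Box(a\land B\to q)\land\Box(a\land B_k\land\neg C_k\to q)$;
- (c) $\Box\neg(C\land C_k)$;
- (d) $\Box\langle1\rangle\big(q\land(B\lor(B_0\land C))\big)$;
- (e) $\Box\big(q\land B\land C_k\to\langle1\rangle(q\land B_{k+1}\land C)\big)$.

In $F_m$, interpret $q$ as $N$. Let $a,b,c$ say that the first, second, or third coordinate is $\star$, and let $b_k,c_k$ say that the second or third is $k$. Then all formulae with $k\le m-2$ are true. So every finite subset of $\Delta$ is consistent in the logic.

*(3) No frame for the logic satisfies $\Delta$.* Suppose that $\Delta$ is true at some world. Within its moment, let $Y$ be the set where $B$ or some $B_k$ holds, and $Z$ the set where no $C_k$ holds. By (a), all $q$-worlds lie in $N$, and $a$ holds throughout some 1-choice $x$. By (b), $x\cap Y\cap Z\subseteq N$.

Consider any 1-choice. If it contains a world satisfying $q\land B_k\land C$ for some $k$, that world lies in $N\cap Y\cap Z$ by (c). Otherwise, (d) gives a world satisfying $q\land B$, and this world lies in $Z$ by (e). So $(*)$ holds, and the frame refutes $\mathsf{OiDel}$.

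Finally, suppose that a first-order theory $T$ determines the logic. By (2), each finite subset of $\Delta$ is satisfiable on a model of $T$. By the standard translation and compactness, so is $\Delta$. The underlying frame validates the logic, contradicting (3). ∎

## 5 A Formal Analysis of All OiC Principles

### 5.1 The Complete Taxonomy

For a set $\Gamma$ of principles, let $\mathrm{Up}(\Gamma)$ be the set of patterns $\tau$ such that some $\sigma\preceq\tau$ breaks a member of $\Gamma$. Let $F_\tau$ be the frame on $W_\tau$ whose ideal worlds are $W_\tau\setminus Q_\tau$ for agent 1, and $W_\tau$ for the others. Then $\tau\in\mathrm{Up}(\Gamma)$ iff $F_\tau$ refutes a member of $\Gamma$.

**Lemma 5.1.** For fixed $n$, the relation $\preceq$ is a well-quasi-order.

*Proof.* Encode a pattern of height $h$ as a word with positions $0,\dots,h$. The letter at $k$ records the parity of $k$, the agents having a choice of rank $k$, and the agents whose $\sqsubseteq$-least finite rank is $k$.

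Given an infinite sequence of patterns, pass to a subsequence whose members agree on whether there is a core and on which agents have a finite rank. By Higman's lemma [9], words over a finite alphabet are well-quasi-ordered by the subsequence relation. So the word of some $\sigma$ embeds into that of a later $\tau$ by an increasing map $e$. Put $e(\infty)=\infty$.

Label each choice of $\tau$ of rank $e(k)$ by $k$. Label every other $i$-choice by the $\sqsubseteq$-least finite rank of $i$ in $\sigma$. This is a $\sigma$-labelling, and each choice labelled $k$ has rank $\sqsupseteq e(k)$. Since $e$ preserves order and parity, **R4** puts all odd worlds in $Q_\tau$. The core block is the core of $\tau$, if any. By Lem. 3.6(i), $\sigma\preceq\tau$. ∎

For a pattern $\sigma$ of height $h$, let $\theta_\sigma$ be the reading that describes its $(h+2)$-signature using $\Diamond$ and the formulae $\langle i\rangle\kappa_k$. By **R3**, a situation without rank $h+1$ has no larger finite rank. Thus, $\theta_\sigma$ holds exactly in the situations with pattern $\sigma$. We write $\mathsf{Ex}(\sigma)$ for the principle $\otimes_1p\to\neg\theta_\sigma$.

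**Theorem 5.2 (Taxonomy).** Fix $n\ge1$. For a set $\Gamma$ of OiC principles and a principle $\beta$ of depth at most $d$, the following are equivalent:

1. $\Gamma$ entails $\beta$;
2. $\mathrm{Up}(\beta)\subseteq\mathrm{Up}(\Gamma)$;
3. every pattern of height at most $d+4$ that breaks $\beta$ lies in $\mathrm{Up}(\Gamma)$.

Moreover, $\mathrm{Up}$ induces a bijection between principles, up to mutual entailment, and upward closed sets of patterns. Every set of principles is equivalent to finitely many principles $\mathsf{Ex}(\sigma)$, and hence to a single principle.

*Proof.* (1)⇒(2) follows by considering the frames $F_\tau$, and (2)⇒(3) is trivial.

Assume (3), and suppose that $\beta\notin\mathsf{DS}_n+\Gamma$. Then $\beta$ fails at a world of the canonical model of this logic. The moment of that world is a situation $(W,Q)$ which breaks $\beta$, and $\otimes_1p$ holds throughout it. By Lem. 3.7 and 3.4(ii), some definable subset of $Q$ has a pattern of height at most $d+4$ that breaks $\beta$. By (3) and Lem. 3.6(ii), some definable $Q''\subseteq Q$ breaks some $\alpha\in\Gamma$.

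Let $\delta$ define $Q''$, and put $\psi=p\lor\neg\delta$. Within $W$, the formula $\psi$ is false exactly on $Q''$, while $\otimes_1\psi$ is true everywhere. So the instance $\alpha(\psi/p)$ fails in the canonical model, a contradiction.

By Lem. 5.1, every upward closed set is generated by finitely many patterns $\sigma_j$. It then equals $\mathrm{Up}(\otimes_1p\to\bigwedge_j\neg\theta_{\sigma_j})$. The remaining claims follow from (1)⇔(2). ∎

**Example 5.3.** For $n=1$, **R3** leaves the ranks $0,1,\infty$, and the patterns are given by the seven non-empty subsets of $\{0,1,\infty\}$. The pattern $\{0\}$ is least. The only other strict comparisons put each of $\{0,1\}$ and $\{0,\infty\}$ below each of $\{1,\infty\}$ and $\{0,1,\infty\}$. Excluding $\{0\}$ is inconsistent, as substituting $\top$ for $p$ shows. So there are exactly $2\cdot2\cdot7=28$ consistent single-agent principles, counting the trivial one. For instance,
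$$\mathrm{Up}(\mathsf{OiCtrl}^*)=\{\{1\},\{1,\infty\}\},\qquad \mathrm{Up}(\mathsf{OiA})=\{\{1\},\{\infty\},\{1,\infty\}\}.$$
Thus, $\mathsf{OiCtrl}^*$ is strictly weaker than $\mathsf{OiA}$, although [4] assigns both the same minimal calculus.

### 5.2 The Cost of Endorsement

We represent formulae with shared subformulae, so that the size of a formula is the number of its distinct subformulae. Only the hardness claim below depends on this convention.

**Theorem 5.4.**

(i) For $n\le2$, entailment between two OiC principles is decidable in polynomial time, and there are at most $2^{O(d^2)}$ inequivalent principles of depth at most $d$.

(ii) For each fixed $n\ge3$, entailment is $\Pi^p_2$-complete (with shared subformulae), and there are $2^{2^{\Theta(d)}}$ inequivalent principles of depth at most $d$.

*Proof.* By Thm. 5.2, a principle of depth at most $d$ is determined by the patterns of height at most $d+4$ that break it.

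(i) The case $n=1$ follows from Ex. 5.3, so let $n=2$. By **R3**, the pairs (agent, finite positive rank) in a signature form an initial segment of $(1,1),(2,2),(1,3),\dots$ together with one of $(2,1),(1,2),(2,3),\dots$. Hence, there are $O(d^2)$ patterns of height $O(d)$, which gives the count. We can list them by building each candidate and computing its ranks. If $\sigma\preceq\tau$, then $\sigma$ has no more choices than $\tau$, so by **R3** its height is also $O(d)$. It remains to decide $\sigma\preceq\tau$ in polynomial time.

By Lem. 3.6(i) and 3.8, $\sigma\preceq\tau$ iff $\tau$ has a $\sigma$-labelling such that:

- (a) all odd worlds lie in $Q_\tau$;
- (b) the core block is empty, or is the core of $\tau$, or has at least two rows and two columns, all of which meet $Q_\tau$ inside the block.

Here we use that a block with a single row or column has a mixed subset only if each of its cells contains two worlds.

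We normalize such a labelling, treating rows first and then columns in the same way. Replace repeated occurrences of a finite label by the $\sqsubseteq$-least finite label. This preserves (a) by **R4**, and does not affect (b).

Next, whenever two rows have their ranks and labels in opposite $\sqsubseteq$-order, swap their labels, leaving the row of a one-cell core block untouched. By **R4**, (a) is preserved. A row entering the core block either has a $\sqsubseteq$-larger rank than the row leaving it, or previously had an odd label. In both cases, it meets $Q_\tau$ in every column of the block in which the leaving row did. So (b) is preserved too.

After sorting, the rows labelled $\infty$ form a $\sqsubseteq$-interval, as do the columns, and these two intervals determine the labelling. Hence, only $O(d^4)$ labellings need to be tested.

(ii) There are $2^{O(d)}$ patterns of height at most $d+4$, which gives the upper count. Each has at most $(d+6)^n+1$ worlds. So $\alpha$ entails $\beta$ iff, in every situation of at most this size that breaks $\beta$, some subset of the violations breaks $\alpha$. This is a $\Pi^p_2$ condition.

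For the lower bounds, we embed the Boolean cube into $\preceq$. For $u\in\{0,1\}^m$, give every agent a choice numbered $\infty$, and add the following choices:

- for agent 1, the odd numbers $1,3,\dots,4m+1$;
- for agent 2, the even numbers $2,4,\dots,4m+2$;
- for agent 3, the numbers $4j+2u_j$ for $1\le j\le m$.

Let $\sigma_u$ have one world for each vector of choices, which is a violation iff its minimum is odd. The all-$\infty$ vector instead has two worlds, exactly one of them a violation.

The numbers are the ranks, so $\sigma_u$ is a pattern. Indeed, suppose inductively that $W_k$ consists of the worlds with minimum at least $k$. Choices numbered at most $k$ miss $W_k\cap Q_k$, and choices numbered $\infty$ meet it. A choice with a finite number $r>k$ contains a world with minimum $r$ and, if $r\ge2$, one with minimum $r-1$. One of these lies in $W_k\cap Q_k$.

We claim that $\sigma_u\preceq\sigma_v$ iff $u\le v$ coordinatewise. If $u\le v$, label the 3-choice $4j+2v_j$ by $4j+2u_j$, keep all other numbers, and apply **R4** and Lem. 3.6(i).

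Conversely, suppose that a subset of the violations of $\sigma_v$ has pattern $\sigma_u$. Both patterns have equally many worlds, so the quotient map is an isomorphism. The number $g(r)$ of violations in a 3-choice numbered $r$ is independent of $u$, and is strictly increasing on $4,6,\dots,4m+2,\infty$. The isomorphism matches each 3-choice of $\sigma_u$ with one of $\sigma_v$ whose $g$-value is at least as large. Comparing the $j$th smallest values gives $u_j\le v_j$.

Now take a formula $\forall x\exists y\,\varphi(x,y)$ with $x,y\in\{0,1\}^l$. Truth of such formulae is $\Pi^p_2$-complete [16]. Let $m=3l$, and let $\bar x$ be the complement of $x$. Consider two readings:

- $\eta$ says that the pattern is $\sigma_{(x,\bar x,1\dots1)}$ for some $x$;
- $\theta$ says that it is $\sigma_{(x,\bar x,y)}$ for some $x,y$ satisfying $\varphi$.

Both have polynomial size, since "$i$ has a choice of rank $k$" is expressed by $\Diamond(\langle i\rangle\kappa_k\land\neg\langle i\rangle\kappa_{k+1})$. By the claim and Thm. 5.2, $\otimes_1p\to\neg\theta$ entails $\otimes_1p\to\neg\eta$ iff $\forall x\exists y\,\varphi$ is true.

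Last, the $\sigma_u$ for which $u$ has $\lfloor m/2\rfloor$ ones form an antichain of size $2^{\Omega(m)}$. Excluding its different subsets gives pairwise inequivalent principles of depth $O(m)$. ∎

The proof of (i) also shows that the one-atom fragment of non-deontic two-agent STIT is in P. The full logic is $\mathsf{S5}\times\mathsf{S5}$, whose satisfiability problem is NEXPTIME-complete [1]. Products with $\mathsf K$ behave differently, since they embed in polynomial time into their one-atom fragments [15].

## 6 Conclusion

For OiC principles in the sense of Def. 2.1, the two parts of van Berkel and Lyon's programme have different limits. The taxonomy extends to all principles for each fixed number of agents. Structural calculi exist for all principles exactly when there are at most two agents, and the complexity of entailment changes at the same point.

We leave two questions open. The first is whether $\mathsf{DS}_3+\mathsf{OiDel}$ is Kripke complete at all. The second is whether the hardness in Thm. 5.4(ii) persists when formulae are written without sharing.

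## Appendix A: Completeness for Two Agents

We use standard facts about canonical frames [7, Ch. 5]. A moment $W$ of a canonical frame is a compact Hausdorff space with a basis of clopen sets, these being the truth sets of formulae within $W$. Choices are closed and $N$ is open. Each $\langle i\rangle$ preserves closed sets and open sets. Two consequences will be needed.

- **T1** An open union of $i$-choices is a union of clopen unions of $i$-choices. To see this, apply $\langle i\rangle$ to its clopen subsets.
- **T2** If $X$ is a closed union of rows, $Y$ is a closed union of columns, and $X\cap Y\subseteq N$, then $X$ and $Y$ extend to clopen unions with the same property. Indeed, $X$ lies in the open set $W\setminus\langle1\rangle(Y\setminus N)$, so **T1** and compactness apply. Then treat $Y$ likewise.

**Lemma A.1.** For each two-agent pattern $\sigma$, there is a first-order condition $\Phi_\sigma$ on a moment and its set $N$ such that:

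1. in any moment, if a subset of $N$ has pattern $\sigma$, then $\Phi_\sigma$ holds;
2. in a moment of a canonical frame, if $\Phi_\sigma$ holds, then a clopen subset of $N$ has pattern $\sigma$.

*Proof.* We regard the labels of different agents as distinct. A row label and a column label form an *odd pair* if their minimum is odd. A label is *full* if it forms an odd pair with every label of the other agent. Below, 'least' refers to $\sqsubseteq$. By **R4**, a least label forms odd pairs only with full labels.

If some least label is full, then all pairs are odd, and we let $\Phi_\sigma$ say $N=W$. So assume that no least label is full. Call an agent *tied* if her least label is $\infty$. All finite labels of a tied agent are odd.

*Definition of $\Phi_\sigma$.* The condition asserts the existence of choices $x_\lambda$, called *anchors*, one for each finite label $\lambda$ and distinct for each agent, such that:

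- **F1** $x_\lambda\cap x_\mu\subseteq N$ for odd pairs, and $x_\lambda\subseteq N$ for full $\lambda$.

If $\sigma$ has no core, nothing more is required. Otherwise, call a choice *eligible* if it is not an anchor and its cells with the other agent's odd-labelled anchors lie in $N$. Let $N^*$ consist of the worlds of $N$ both of whose choices are eligible. We then also require **F2**, and one of **F3**, **F4**, or **F4** with rows and columns exchanged.

- **F2** $N^*$ is non-empty and meets every non-anchor choice of a tied agent.
- **F3** $N^*$ meets at least two rows and two columns.
- **F4** $N^*$ lies within one row $x_\infty$, every column fits some label, and there are distinct columns $y_\mu$ fitting the respective column labels $\mu$.

Here, a column $y$ *fits* $\mu$ if the following hold:

- $y\cap x_\lambda\subseteq N$ for every odd pair $\lambda,\mu$, including $\lambda=\infty$;
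- $y\subseteq N$ if $\mu$ is full;
- if $\mu=\infty$, then $y\cap x_\infty$ contains two distinct worlds, at least one of them in $N$.

All these conditions are first-order.

*Proof of (1).* Take a labelling from Lem. 3.6(i), and let $x_\lambda$ be any choice labelled $\lambda$. Then **F1** holds.

Suppose that $\sigma$ has a core. Choices labelled $\infty$ are eligible, and meet $N^*$ by mixedness. Non-anchor choices with odd labels are eligible too, and their cells with choices labelled $\infty$ lie in $N^*$. This gives **F2**. If **F3** fails, then up to symmetry $N^*$ lies within one row. This is the only row labelled $\infty$, and every column fits its own label. So **F4** holds.

*Proof of (2).* By Lem. 3.6(i), we need a $\sigma$-labelling with clopen classes whose odd worlds lie in $N$, and a clopen subset of $N$ that is mixed in its core block.

Let $U\subseteq N^*$ be clopen, with $U=\emptyset$ if $\sigma$ has no core. Assign the set $\langle i\rangle U$ to agent $i$'s label $\infty$, if she has that label. Say that a family of clopen unions of choices $G_\lambda\supseteq x_\lambda$, assigned to the finite labels, *suits* $U$ if:

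- the sets assigned to one agent's labels are pairwise disjoint;
- the sets assigned to an odd pair have their intersection within $N$;
- the sets assigned to full labels lie within $N$.

Such a family exists by **F1**, eligibility, **T1** and **T2**, and it still suits $U$ after shrinking. It induces a labelling in which all leftover choices receive their agent's least label. The odd worlds of this labelling lie in $N$, because a leftover choice forms odd pairs only with full labels, and these are never given to leftover choices. This settles the case without a core.

*Case* **F3**. Choose a clopen $U_0\subseteq N^*$ meeting two rows and two columns, and a family $(G_\lambda)$ suiting it. By **F2** and compactness, there is a clopen $U_1$, with $U_0\subseteq U_1\subseteq N^*$, which meets every choice of a tied agent outside her sets $G_\lambda$. Choose $G'_\lambda\subseteq G_\lambda$ suiting $U_1$, and take the induced labelling. Let $B$ be its core block.

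Every choice labelled $\infty$ meets $N\cap B$. This is clear if it meets $U_1$. Otherwise, it belongs to a tied agent and lies in some $G_\lambda$ with $\lambda$ odd, so its cells with the other agent's choices through $U_0$ lie in $N\cap B$. By compactness, some clopen subset of $N\cap B$ has hull $B$. By **T1**, the rows of $B$ split into two non-empty clopen parts, as do its columns. Lem. 3.8 now gives a clopen mixed set.

*Case* **F4**. The set $N^*$ is open, so the row $x_\infty=\langle1\rangle N^*$ is clopen. The union $O_\mu$ of the columns fitting $\mu$ is open. For the first two clauses of fitting, this holds because $\langle2\rangle$ preserves closed sets. The third clause defines the union of the clopen sets
$$Z_U=\langle2\rangle U\cap\langle2\rangle(x_\infty\setminus U),\qquad U\subseteq N\cap x_\infty\text{ clopen}.$$

By **T1** and compactness, partition the columns into clopen unions $Y_\mu$ with $y_\mu\subseteq Y_\mu\subseteq O_\mu$, and label them accordingly. By **T1** and **T2**, enlarge the row anchors to pairwise disjoint clopen unions $G_\lambda$, disjoint from $x_\infty$, with $G_\lambda\cap Y_\mu\subseteq N$ for odd pairs. Label $G_\lambda$ by $\lambda$, label $x_\infty$ by $\infty$, and give leftover rows the least label. If agent 1 is tied, there are no leftover rows by **F2**. All odd worlds lie in $N$: for $x_\infty$ this holds by fitting, and for leftover rows because $Y_\mu\subseteq N$ when $\mu$ is full.

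The core block is $x_\infty\cap Y_\infty$. By compactness, split $Y_\infty$ into finitely many clopen unions of columns $Z_j\subseteq Z_{U_j}$. Then $\bigcup_j(U_j\cap Z_j)$ is a clopen subset of $N$ that is mixed in the core block. The case with rows and columns exchanged is symmetric. ∎

Lem. A.1 also holds for $n=1$. It suffices to add a second agent with a single choice, which changes neither hulls nor the ranks of agent 1.

*Proof of Thm. 4.1(i).* Let $L=\mathsf{DS}_n\mathsf X+\Gamma$. If $L$ is inconsistent, take the empty class of frames. Otherwise, by Thm. 5.2, we may assume that $\Gamma=\{\mathsf{Ex}(\sigma_1),\dots,\mathsf{Ex}(\sigma_k)\}$. Let $K$ be the class of $\mathsf{DS}_n$-frames that satisfy $\mathsf X$ and in which no moment satisfies any $\Phi_{\sigma_j}$. This class is defined by one first-order sentence, and its members validate $L$ by Lem. A.1(1).

It remains to show that the canonical frame of $L$ lies in $K$. If it does not, Lem. A.1(2) gives a moment $W$ and a clopen $Q\subseteq N$ with some pattern $\sigma_j$. For $w\in W$, the sets $Q$ and $R_{\otimes_1}(w)\cup(W\setminus Q)$ are disjoint and closed in the canonical frame. So some formula $\psi$ is false on the first and true on the second. Then $\otimes_1\psi\land\theta_{\sigma_j}(\psi/p)$ is true at $w$, contradicting $\mathsf{Ex}(\sigma_j)\in L$. ∎

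## References

[1] Balbiani, P., A. Herzig and N. Troquard, *Alternative axiomatics and complexity of deliberative STIT theories*, J. Philos. Logic 37 (2008), 387–406.

[2] Belnap, N., M. Perloff and M. Xu, *Facing the Future*, Oxford University Press, 2001.

[3] van Berkel, K., *A Logical Analysis of Normative Reasoning: Agency, Action, and Argumentation*, dissertation, TU Wien, 2023.

[4] van Berkel, K. and T. Lyon, *The varieties of ought-implies-can and deontic STIT logic*, in: DEON 2020/2021, College Publications, 2021, 57–76. arXiv:2604.00967.

[5] Berkholz, C., A. Krebs and O. Verbitsky, *Bounds for the quantifier depth in finite-variable logics: alternation hierarchy*, ACM Trans. Comput. Logic 16 (2015). arXiv:1212.2747.

[6] Bezhanishvili, N. and I. Hodkinson, *All normal extensions of S5-squared are finitely axiomatizable*, Studia Logica 78 (2004), 443–457.

[7] Blackburn, P., M. de Rijke and Y. Venema, *Modal Logic*, Cambridge University Press, 2001.

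[8] Dyckhoff, R. and S. Negri, *Geometrisation of first-order logic*, Bull. Symb. Logic 21 (2015), 123–163.

[9] Higman, G., *Ordering by divisibility in abstract algebras*, Proc. London Math. Soc. (3) 2 (1952), 326–336.

[10] Horty, J., *Agency and Deontic Logic*, Oxford University Press, 2001.

[11] Lyon, T. and K. van Berkel, *Proof theory and decision procedures for deontic STIT logics*, J. Artif. Intell. Res. 81 (2024). arXiv:2402.03148.

[12] Negri, S., *Proof analysis in modal logic*, J. Philos. Logic 34 (2005), 507–544.

[13] Negri, S., *Kripke completeness revisited*, in: Acts of Knowledge, College Publications, 2009.

[14] Negri, S., *Proof analysis beyond geometric theories: from rule systems to systems of rules*, J. Logic Comput. 26 (2016), 513–537.

[15] Rybakov, M. and D. Shkatov, *Complexity of finite-variable fragments of products with K*, J. Logic Comput. 31 (2021), 426–443.

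[16] Stockmeyer, L., *The polynomial-time hierarchy*, Theoret. Comput. Sci. 3 (1976), 1–22.

[17] Wang, X., *The McKinsey axiom is not compact*, J. Symb. Logic 57 (1992), 1230–1238.
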